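# How Slow Can the Metropolis Algorithm Be for a Decreasing Target?

Claude

*Autonomous unpublished manuscript*

Diaconis and Saloff-Coste bounded the second eigenvalue of the Metropolis chain on a path, assuming only that the target falls off exponentially. We treat grids of every dimension. The smallest possible spectral gap is determined up to universal constants, simultaneously in the dimension, the side length, the rate of fall-off, and the height of the peak. No smoothness, convexity, or lower bound on the target is assumed.

## 1. INTRODUCTION

Let $\mathfrak X=\{0,\dots,n-1\}^d$ with $n\ge2$, and let $\pi$ be a probability on $\mathfrak X$. From a state $x$, the nearest neighbor Metropolis chain $M$ proposes one of the $2d$ points $y=x\pm e_i$ at random. It accepts with probability $\min\{1,\pi(y)/\pi(x)\}$, and it refuses proposals outside $\mathfrak X$. Fix $0<a\le1$. We assume that $\pi$ falls off from the origin:

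$$\pi(x+e_i)\le a\,\pi(x)\qquad\text{whenever } x,\ x+e_i\in\mathfrak X. \tag{1.1}$$

Zero values are allowed, and the chain then runs on the support of $\pi$. Write $\beta_1$ for the second largest eigenvalue of $M$ and set

$$\gamma(\pi)=2d(1-\beta_1),$$

with $\gamma=\infty$ for a point mass.

For $d=1$, Diaconis and Saloff-Coste [4, Proposition 6.1] proved

$$\gamma(\pi)\ge(1-\sqrt a)^2. \tag{1.2}$$

(Their $a^c$ is our $a$.) For $a=1$ their Proposition 6.3 gives $\gamma(\pi)\ge n^{-2}$. These bounds need nothing beyond (1.1). We find what takes their place in $d$ dimensions.

The reference point is the geometric target $\nu$, for which (1.1) is an equality. Put

$$Z=1+a+\dots+a^{n-1},\qquad \nu(x)=Z^{-d}a^{x_1+\dots+x_d},\qquad \lambda=1+a-2\sqrt a\cos(\pi/n).$$

(Inside angles, $\pi$ is the usual constant.) We will see that $\gamma(\nu)=\lambda$, that $\lambda$ has order $Z^{-2}$, and that $Z$ has order $\min\{n,(1-a)^{-1}\}$. The height of the peak of $\pi$ is measured by $\pi(0)/\nu(0)$, which lies between $1$ and $Z^d$. Let

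$$\Gamma(\kappa)=\inf\{\gamma(\pi):\ \pi\text{ satisfies (1.1) and }\pi(0)\le\kappa\,\nu(0)\}.$$

**THEOREM 1.1.** *There are universal constants $c,C>0$ such that for all $d\ge1$, $n\ge2$, $0<a\le1$ and $1\le\kappa\le Z^d$,*

$$c\,\lambda\,\Psi_d(\kappa)\le\Gamma(\kappa)\le C\,\lambda\,\Psi_d(\kappa),$$

*where*

$$\Psi_d(\kappa)=\begin{cases}1,& d=1,\\[2pt] 1/\log(e\kappa),& d=2,\\[2pt] \min\{d,\log(e\kappa)\}\ \kappa^{2/d-1},& d\ge3.\end{cases}$$

*Remarks.* 1. Taking $\kappa=Z^d$ removes the restriction on the peak. For fixed $d$, the worst gap then has order $Z^{-2}$, $Z^{-2}/\log(eZ)$, or $Z^{-d}$, according as $d=1$, $d=2$, or $d\ge3$. Thus (1.2) does not persist in any dimension $d\ge2$, even up to a factor depending on $d$. For bounded $\kappa$ it persists in all dimensions, up to a factor independent of $d$.

2. On a path, Hardy inequalities give the order of the gap of any birth and death chain (Miclo [11]). For grids, [4] indicates a two-dimensional extension, and the closest work is by Saloff-Coste and Uluatam [12]. They use paths, with constants depending on the dimension. Their general result on exponential fall-off allows an interior peak, but it requires $\log\pi$ to be Lipschitz with constant comparable to the rate of fall-off. The standard perturbation argument loses a factor $\max(\pi/\nu)/\min(\pi/\nu)$, which is unbounded here.

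3. One high-dimensional case has been studied closely: $n=2$, $a=1$, and $\pi$ uniform on a monotone set of density $1/\kappa$. This is the censored walk of Ding and Mossel [5]. Fei and Ferreira Pinto [6] proved $\gamma\ge1/\kappa$ for it. Chang, Sun, and Yu [2] gave another proof, up to a factor 2, and Chen and Peres [3] bounded the mixing time. Theorem 1.1 allows all side lengths, rates, and weights. For $d\ge3$ it exceeds the order $\lambda/\kappa$ suggested by [6] by the factor $\min\{d,\log(e\kappa)\}\kappa^{2/d}$.

Section 2 collects facts about the geometric target. It also identifies $\Gamma(Z^d)$ exactly, which gives the best form of (1.2). Section 3 proves correlation inequalities for nearly decreasing functions. Section 4 applies them over a sequence of time scales to get an eigenvalue bound for each individual target, and deduces the lower bound in Theorem 1.1 for $d\ge3$. Section 5 treats $d=2$. Section 6 gives the examples which prove the upper bound. The last section discusses central peaks.

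Throughout, $c$ and $C$ are positive universal constants which may change from line to line. "Decreasing" means nonincreasing in each coordinate, and a *down-set* is a set with decreasing indicator. Norms and inner products refer to $\nu$.

## 2. THE GEOMETRIC TARGET

Put $w=\pi/\nu$. Condition (1.1) says that $w$ is decreasing, so $\max w=w(0)$. On $\mathfrak X_i=\{y:y_i\ge1\}$ define $\partial_if(y)=f(y)-f(y-e_i)$. Then

$$\gamma(\pi)=\min_f\frac{\mathcal E_\pi(f)}{\operatorname{var}_\pi(f)},\qquad \mathcal E_\pi(f)=\sum_i\sum_{y\in\mathfrak X_i}\pi(y)\,(\partial_if(y))^2 .$$

Let $L=-\sum_i\partial_i^*\partial_i$ and $P_t=e^{tL}$. Under $P_t$ the coordinates move independently, down at rate $1$ and up at rate $a$. Write $Z_r=1+\dots+a^{r-1}$. Using $1-a^r\ge1-e^{-r(1-a)}$, we have

$$\tfrac12\min\{r,(1-a)^{-1}\}\le Z_r\le\min\{r,(1-a)^{-1}\}. \tag{2.1}$$

Let $q(t)$ be the value of $P_t(0,0)/\nu(0)$ when $d=1$. In dimension $d$ this ratio is $q(t)^d$.

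**LEMMA 2.1.** *We have $\gamma(\nu)=\lambda$, and $\|\partial_i^*b\|_2^2\ge\lambda\|b\|_2^2$ for every $b$ on $\mathfrak X_i$. Moreover,*

$$c\le\lambda Z^2\le11,\qquad q(t)\le1+\frac{9e^{-\lambda t/2}}{\sqrt{\lambda t}}. \tag{2.2}$$

*Proof.* By the product structure it suffices to take $d=1$. Conjugation by $\sqrt\nu$ turns $\partial$ into the matrix $D$ given by $D\psi(k)=\psi(k)-\sqrt a\,\psi(k-1)$, $1\le k<n$. The matrix $DD^T$ is tridiagonal, with $1+a$ on the diagonal and $-\sqrt a$ beside it. With $\phi_j=j\pi/n$, $1\le j<n$, its unit eigenvectors are $\sqrt{2/n}\,\sin(k\phi_j)$ and its eigenvalues are

$$\lambda_j=1+a-2\sqrt a\cos\phi_j=(\cos\phi_j-\sqrt a)^2+\sin^2\phi_j .$$

The smallest is $\lambda_1=\lambda$. This proves the first two claims.

We have $\lambda_j\ge\sin^2\phi_j$, and $\lambda_j\ge1$ for $j\ge n/2$. Hence $\lambda_j\ge(j/n)^2$. Also

$$(1-a)^2/4\le\lambda=(1-\sqrt a)^2+4\sqrt a\sin^2(\pi/2n)\le(1-a)^2+10/n^2 .$$

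With (2.1), these give the bounds on $\lambda Z^2$.

Applying $\lambda_j^{-1/2}D^T$ to the eigenvectors above gives unit eigenvectors of $D^TD$. Their squared values at $0$ are $2a\sin^2\phi_j/(n\lambda_j)\le2/n$. Therefore

$$q(t)-1\le\frac{2Z}n\sum_je^{-\lambda_jt}\le2Ze^{-\lambda t/2}\int_0^\infty e^{-s^2t/2}\,ds\le\frac{9e^{-\lambda t/2}}{\sqrt{\lambda t}}.\qquad∎$$

**LEMMA 2.2.** *There are $\nu$-symmetric kernels $Q^i_t$ on $\mathfrak X_i$ with $0\le Q^i_t(y,z)\le P_t(y,z)$ and $\partial_iP_t=Q^i_t\partial_i$. In particular, $P_t$ preserves decreasing functions.*

*Proof.* For $d=1$, put $g=\partial f$ and $g(0)=g(n)=0$. Then $Lf(k)=ag(k+1)-g(k)$, so

$$\partial Lf(k)=ag(k+1)-(1+a)g(k)+g(k-1).$$

The right side is the generator of the same walk, killed when it reaches $0$ or tries to step to $n$. For general $d$, the motion of the other coordinates commutes with $\partial_i$. ∎

**PROPOSITION 2.3.** *Let $\lambda_0=\min\{\mathcal E_\nu(f)/\nu(f^2):f(0)=0,\ f\not\equiv0\}$. Every $\pi$ satisfying (1.1) has*

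$$\lambda_0\,\pi\big((f-f(0))^2\big)\le\mathcal E_\pi(f)\qquad\text{for all }f, \tag{2.3}$$

*and $\Gamma(Z^d)=\lambda_0$. For $d=1$,*

$$\lambda_0\ge(1-\sqrt a)^2+4\sqrt a\,\sin^2\frac{\pi}{4n-2}\ge\frac\lambda4. \tag{2.4}$$

*Proof.* We couple the chain $X_t$ with generator $2d(M-I)$ and the chain $Y_t$ with generator $L$, from the same starting state. Give each coordinate two Poisson clocks, of rates $1$ and $a$. When the first rings, both chains lower that coordinate if possible. When the second rings, $Y$ raises it if possible, while $X$ raises it, if possible, with probability $w(X+e_i)/w(X)$.

These moves preserve $X_t\le Y_t$, so $X$ reaches $0$ no later than $Y$. The exponential decay rate of the worst-case tail of this hitting time is the lowest eigenvalue of the chain killed at $0$. This gives (2.3), and hence $\gamma(\pi)\ge\lambda_0$.

Conversely, take $\pi=(1-\varepsilon)\delta_0+\varepsilon\nu$ and $f(0)=0$. Then $\mathcal E_\pi(f)=\varepsilon\mathcal E_\nu(f)$ and $\operatorname{var}_\pi(f)\ge\varepsilon(1-\varepsilon)\nu(f^2)$. Letting $\varepsilon\to0$ shows $\Gamma(Z^d)\le\lambda_0$.

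For $d=1$, $\lambda_0$ is the lowest eigenvalue of $D^TD$ with row and column $0$ deleted. Lower the last diagonal entry from $1$ to $1+a-\sqrt a$. The new matrix has the positive eigenvector $\sin(k\pi/(2n-1))$, with eigenvalue $1+a-2\sqrt a\cos(\pi/(2n-1))$. This is the first bound in (2.4). The second follows from $\sin(\phi/2)\ge\frac12\sin\phi$. ∎

*Remark.* This proves the lower bound in Theorem 1.1 for $d=1$ and sharpens (1.2). On a path with an interior peak, apply (2.3) on each side of the peak. The explicit bound in (2.4) then holds for $\gamma(\pi)$, so the eigenvalue bound in [4, Proposition 6.3] is sharpened as well.

## 3. NEARLY DECREASING FUNCTIONS

Harris's inequality [8] states that $\nu(FG)\ge\nu(F)\nu(G)$ for decreasing $F,G$ and any product probability $\nu$ on a grid. So two nonnegative functions with disjoint supports cannot both be close to decreasing unless one of them has little mass. To make this quantitative, define for $u\ge0$

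$$\mathcal I(u)=\sum_i\sum_{y\in\mathfrak X_i}\nu(y)\frac{(\partial_iu(y))_+^2}{u(y)},\qquad\text{with }0/0=0 .$$

**LEMMA 3.1.** *For $f,u\ge0$ and $\eta,t>0$,*

$$\mathcal I(wf^2)\le4\mathcal E_\pi(f),\qquad \mathcal I(\min\{u,\eta\})\le\mathcal I(u),\qquad \mathcal I(P_tu)\le\mathcal I(u).$$

*Proof.* Put $x=y-e_i$. Since $w(x)\ge w(y)$,

$$\partial_i(wf^2)(y)\le w(y)\big(f(y)^2-f(x)^2\big)\le2w(y)f(y)\,\partial_if(y).$$

This gives the first bound.

Each term of $\mathcal I(u)$ equals $\nu(y)u(y)(1-u(x)/u(y))_+^2$. Truncation increases neither $u(y)$ nor the last factor, which gives the second bound.

For the third, set $g=(\partial_iu)_+^2/u$ on $\mathfrak X_i$. By Lemma 2.2 and Cauchy–Schwarz,

$$(\partial_iP_tu)_+^2\le\big(Q_t^i(\partial_iu)_+\big)^2\le(Q^i_tg)(Q_t^iu)\le(Q^i_tg)(P_tu).$$

Finally $\sum\nu\,Q_t^ig\le\sum\nu g$, because $Q_t^i$ is symmetric and substochastic. ∎

Noise lowers the correlation of two monotone functions; see, e.g., Kalai, Keller, and Mossel [9]. The next lemma is a stable form of this fact.

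**LEMMA 3.2.** *Suppose $0\le u,v\le\eta$ and $\mathcal I(u)+\mathcal I(v)\le J$. Then*

$$\langle P_tu,P_tv\rangle^{1/2}\le\langle u,v\rangle^{1/2}+14\sqrt{\eta tJ}.$$

*Proof.* Fix $0<\varepsilon\le1$ and put $b=\varepsilon/\eta$. Let $\Phi(u,v)=uv\,(1+b(u+v))$, $u_s=P_su$, and $v_s=P_sv$. For the edge from $y-e_i$ to $y$, write $\xi=\partial_iu_s(y)$ and $\zeta=\partial_iv_s(y)$. Let $\bar u,\bar v$ be the averages of $u_s,v_s$ over the two endpoints. Since $\Phi$ is cubic, summation by parts gives

$$\frac d{ds}\nu\big(\Phi(u_s,v_s)\big)=-\sum_i\sum_{y\in\mathfrak X_i}\nu(y)H_i(y),$$

where

$$H_i(y)=2b\bar v\xi^2+2b\bar u\zeta^2+2\big(1+2b(\bar u+\bar v)\big)\xi\zeta .$$

If $\xi\zeta\ge0$, then $H_i(y)\ge0$. If $\xi>0>\zeta$, use $2\bar u\ge u_s(y)$ and $b\eta\le1$ to get

$$H_i(y)\ge b\,u_s(y)\zeta^2-10\,\xi|\zeta|\ge-\frac{25\,\xi^2}{b\,u_s(y)}.$$

The case $\zeta>0>\xi$ is symmetric. By Lemma 3.1, the derivative is at most $25J/b$.

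Put $A^2=\langle u,v\rangle$ and $B^2=\eta tJ$. Integrating in $s$ gives

$$\langle P_tu,P_tv\rangle\le(1+2\varepsilon)A^2+25B^2/\varepsilon .$$

If $0<B\le A$, take $\varepsilon=B/A$. If $B>A$, take $\varepsilon=1$. If $B=0$, let $\varepsilon\to0$. In each case the result is at most $(A+14B)^2$. ∎

For large times we use a directed Poincaré inequality. The gradient flow proof is that of Ferreira Pinto [7] and Fei and Ferreira Pinto [6], adapted to $\nu$. The idea of combining it with Harris's inequality also comes from [6].

**LEMMA 3.3.** *Let $\mathcal D(F)=\sum_i\|(\partial_iF)_+\|_2^2$. For every $F$ there is a decreasing $F^*$ with $\|F-F^*\|_2^2\le\mathcal D(F)/\lambda$.*

*Proof.* Put $b_i=(\partial_iF)_+$ and $\Lambda(F)=\sum_i\partial_i^*b_i$, which is half the gradient of $\mathcal D$. For $i\ne j$, the product structure gives

$$\langle\partial_i^*b_i,\partial_j^*b_j\rangle=\sum_{y\in\mathfrak X_i\cap\mathfrak X_j}\nu(y)\,\partial_jb_i(y)\,\partial_ib_j(y).$$

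Each of $\partial_jb_i(y)$ and $\partial_ib_j(y)$ is zero or has the sign of $\partial_i\partial_jF(y)$. The sum is therefore nonnegative, and Lemma 2.1 yields $\|\Lambda(F)\|_2^2\ge\lambda\mathcal D(F)$.

The map $\Lambda$ is Lipschitz, so we may solve $\dot F_s=-\Lambda(F_s)$ with $F_0=F$. Along the solution, $\frac d{ds}\mathcal D(F_s)=-2\|\dot F_s\|_2^2\le-2\lambda\mathcal D(F_s)$. Thus $\mathcal D(F_s)\to0$. While $\mathcal D(F_s)>0$, we also have

$$\frac d{ds}\sqrt{\mathcal D(F_s)}\le-\sqrt\lambda\,\|\dot F_s\|_2 .$$

So the path has length at most $\sqrt{\mathcal D(F)/\lambda}$. Its limit is the required $F^*$. ∎

**LEMMA 3.4.** *Under the assumptions of Lemma 3.2,*

$$\sqrt{\nu(u)\nu(v)}\le\langle u,v\rangle^{1/2}+3\sqrt{\eta J/\lambda}.$$

*Proof.* Let $F=\sqrt u$ and $G=\sqrt v$, so that $\mathcal D(F)\le\mathcal I(u)$ and $\mathcal D(G)\le\mathcal I(v)$. Take $F^*,G^*$ from Lemma 3.3 and truncate them to $[0,\sqrt\eta]$. They remain decreasing, and

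$$\Delta=\|F-F^*\|_2+\|G-G^*\|_2\le\sqrt{2J/\lambda}.$$

Harris's inequality for the squares of $F^*$ and $G^*$ gives the middle step in

$$\|F\|_2\|G\|_2\le\|F^*\|_2\|G^*\|_2+\sqrt\eta\,\Delta\le\|F^*G^*\|_2+\sqrt\eta\,\Delta\le\|FG\|_2+2\sqrt\eta\,\Delta.\qquad∎$$

## 4. AN EIGENVALUE BOUND FOR EACH TARGET

### 4.1. Smoothing and Truncating

Lemma 3.4 with $\eta=\kappa$ leads only to $\gamma\ge c\lambda/\kappa$. To do better, we first lower the height of the two functions by alternately smoothing and truncating them. The mass lost is controlled by

$$\rho(t)=\max_{\|F\|_2=1}\pi\big((P_tF)^2\big)=\max_{\|G\|_2=1}\|P_t(\sqrt w\,G)\|_2^2 .$$

The two expressions agree by duality. By the spectral theorem, the second is a maximum of Laplace transforms of positive measures. Hence $\rho$ is nonincreasing and log-convex. Also $1\le\rho(t)\le\rho(0)=w(0)$.

**THEOREM 4.1.** *Let $t_j=2^{-j}/\lambda$. In every dimension, each $\pi$ satisfying (1.1) has*

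$$\frac1{\gamma(\pi)}\le C\Big(\sum_{j\ge0}\big(t_j\,\rho(t_j)\big)^{1/3}\Big)^3 .$$

*Proof.* Put

$$\theta_j=(t_j\rho(t_j))^{1/3},\qquad \Theta=\sum_{j\ge0}\theta_j<\infty,\qquad \eta_j=2\Theta\theta_j^2/t_j .$$

Since $\rho\ge1$, we have $\eta_j\to\infty$. Choose $N$ with $\eta_N\ge w(0)$. We first show that every $h:\mathfrak X\to[-1,1]$ satisfies

$$\pi(h_+^2)\,\pi(h_-^2)\le C\Theta^3\mathcal E_\pi(h). \tag{4.1}$$

Set $u=u_N=wh_+^2$ and $v=v_N=wh_-^2$. For $j=N-1,\dots,0$ define

$$u_j=\min\{P_{t_j}u_{j+1},\eta_j\},\qquad v_j=\min\{P_{t_j}v_{j+1},\eta_j\}.$$

Then $u_j,v_j\le\eta_j$ for all $j\le N$. Since $\mathcal E_\pi(h_+)+\mathcal E_\pi(h_-)\le\mathcal E_\pi(h)$, Lemma 3.1 gives $\mathcal I(u_j)+\mathcal I(v_j)\le J$, where $J=4\mathcal E_\pi(h)$.

*Half the mass survives.* By induction, $u_{j+1}\le P_su$ for some $s\ge0$. Since $u\le w$,

$$\|P_{t_j}u_{j+1}\|_2^2\le\|P_{t_j}u\|_2^2\le\rho(t_j)\,\nu(u^2/w)\le\rho(t_j)\,\nu(u).$$

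Using $(z-\eta)_+\le z^2/\eta$, we get

$$\nu(u_{j+1})-\nu(u_j)\le\frac{\rho(t_j)}{\eta_j}\,\nu(u)=\frac{\theta_j}{2\Theta}\,\nu(u).$$

Summing gives $\nu(u_0)\ge\nu(u)/2$. In the same way $\nu(v_0)\ge\nu(v)/2$.

*The overlap stays small.* We start with $\langle u_N,v_N\rangle=0$. Since $\eta_{j+1}t_j=4\Theta\theta_{j+1}^2$, Lemma 3.2 gives

$$\langle u_j,v_j\rangle^{1/2}\le\langle u_{j+1},v_{j+1}\rangle^{1/2}+28\,\theta_{j+1}\sqrt{\Theta J}.$$

Now apply Lemma 3.4 to $u_0,v_0$, noting that $\eta_0/\lambda=2\Theta\theta_0^2$. The result is

$$\tfrac12\sqrt{\nu(u)\nu(v)}\le\sqrt{\nu(u_0)\nu(v_0)}\le28\,\Theta^{3/2}\sqrt J,$$

which is (4.1).

We finish with the standard slicing argument of Maz'ya; see [1]. Let $f\ge0$ have $\pi(f=0)\ge\frac12$. For $k\in\mathbb Z$, let $h_k$ be $-1$ where $f\le2^k$, be $1$ where $f\ge2^{k+1}$, and be affine in $f$ in between. On each edge $\sum_k2^{k-1}|\partial_ih_k|=|\partial_if|$, so $\sum_k4^k\mathcal E_\pi(h_k)\le4\mathcal E_\pi(f)$. By (4.1),

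$$\pi(f^2)\le\sum_k4^{k+2}\pi(f\ge2^{k+1})\le C\Theta^3\sum_k4^k\mathcal E_\pi(h_k)\le C\Theta^3\mathcal E_\pi(f).$$

For general $f$, subtract a median and apply this to the positive and negative parts. ∎

### 4.2. Bounds on $\rho$

**LEMMA 4.2.** *For $1\le p<\infty$ and $0<t\le1/\lambda$,*

$$\rho(t)\le\|w\|_p\Big(\frac{64}{\lambda t}\Big)^{d/(2p)}. \tag{4.2}$$

*Moreover,*

$$\rho(3/\lambda)\le\|w\|_3. \tag{4.3}$$

*Proof.* The number $\rho(t)$ is the top eigenvalue of $F\mapsto P_t(wP_tF)$. This operator has positive entries and preserves nonnegative decreasing functions. Its normalized iterates on the constant $1$ converge to its Perron eigenvector. So the maximum defining $\rho(t)$ is attained at a decreasing $F\ge0$ with $\|F\|_2=1$.

For such $F$ and $t\le1/\lambda$, Cauchy–Schwarz and (2.2) give

$$\max(P_tF)^2=(P_tF(0))^2\le q(2t)^d\le\big(64/(\lambda t)\big)^{d/2}.$$

As $\nu((P_tF)^2)\le1$, Hölder's inequality gives (4.2).

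Now let $t=3/\lambda$. By Hölder's inequality again, (4.3) follows from

$$\|P_tF\|_3\le\|F\|_2\qquad\text{for decreasing }F\ge0. \tag{4.4}$$

First take $d=1$. Let $F$ have mean $\mu$ and variance $\sigma^2$, and write $P_tF=\mu+g$. Then $\|g\|_2\le e^{-3}\sigma\le\sigma/2$. By (2.2),

$$g\le g(0)\le\sigma\sqrt{q(2t)-1}\le\sigma/2 .$$

Hence

$$\nu\big((\mu+g)^3\big)\le\mu^3+\big(\tfrac34\mu+\tfrac18\sigma\big)\sigma^2\le(\mu^2+\sigma^2)^{3/2}.$$

The usual tensorization of hypercontractive bounds now applies. Let $P_t'$ act on $x'=(x_2,\dots,x_d)$. The function $P_t'F$ is nonnegative and decreasing in $x_1$. The case $d=1$, Minkowski's inequality, and induction give

$$\|P_tF\|_3\le\big\|\,\|P'_tF\|_{2,x_1}\big\|_{3,x'}\le\big\|\,\|P'_tF\|_{3,x'}\big\|_{2,x_1}\le\|F\|_2 .\qquad∎$$

*Proof of the lower bound in Theorem 1.1 for $d\ge3$.* Let $w\le\kappa$. Put

$$K=\log(e\kappa),\qquad \tau=\big(\lambda\min\{d,K\}\,\kappa^{2/d}\big)^{-1}.$$

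We claim that

$$\rho(t)\le C\kappa\,(\tau/t)^{3/2}\qquad\text{for }0<t\le1/\lambda. \tag{4.5}$$

Suppose first that $\kappa^{2/d}\le64e^2$. Then $1/(\lambda K)\le C\tau$. We have $\rho(0)\le\kappa$, and $\rho(3/\lambda)\le\kappa^{2/3}$ by (4.3). Log-convexity gives

$$\rho(t)\le\kappa^{1-\lambda t/9}\le C\kappa e^{-\lambda Kt/9}\le C\kappa(\lambda Kt)^{-3/2},$$

which proves (4.5) in this case.

Otherwise $s=64e^2\kappa^{-2/d}/\lambda$ is less than $1/\lambda$, and $s/d\le C\tau$. With $p=1$, (4.2) reads $\rho(t)\le\kappa e^{-d}(s/t)^{d/2}$. For $t\ge s$ this is at most $\kappa e^{-d}(s/t)^{3/2}$. For $t\le s$, log-convexity gives $\rho(t)\le\kappa e^{-dt/s}$. Both bounds are at most $C\kappa(s/(dt))^{3/2}$. This proves (4.5).

Together with $\rho\le\kappa$, (4.5) yields

$$\sum_j(t_j\rho(t_j))^{1/3}\le C(\kappa\tau)^{1/3}\sum_j\min\{(t_j/\tau)^{1/3},(\tau/t_j)^{1/6}\}\le C(\kappa\tau)^{1/3}.$$

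By Theorem 4.1, $\gamma(\pi)\ge c/(\kappa\tau)=c\lambda\Psi_d(\kappa)$. ∎

A tall peak does no harm if it is thin enough. Substituting (4.2) into Theorem 4.1 and summing the geometric series gives the following.

**COROLLARY 4.3.** *If $\pi$ satisfies (1.1), $1\le p<\infty$, and $p>d/2$, then*

$$\gamma(\pi)\ge c\Big(1-\frac d{2p}\Big)^3\frac{\lambda}{\|\pi/\nu\|_p}.$$

Section 6 shows that the threshold $d/2$ cannot be lowered.

## 5. TWO DIMENSIONS

For $d=2$ the estimates of Section 4 lose logarithmic factors, so we argue directly. For $A\subset\mathfrak X$, write $\int_Ag=\sum_A\nu g$ and $f_A=\int_Af/\nu(A)$. Let $\mathcal E_A$ be the part of $\mathcal E_\nu$ coming from edges inside $A$.

A *square* is a set $B_r=\{0,\dots,r-1\}^2$. It has $\nu(B_r)=(Z_r/Z)^2$. Lemma 2.1, with $r$ in place of $n$, gives

$$\int_{B_r}(f-f_{B_r})^2\le CZ_r^2\,\mathcal E_{B_r}(f). \tag{5.1}$$

**LEMMA 5.1.** *Let $A$ be a nonempty down-set and $B$ the largest square in $A$. Then $\nu(A)\le2\sqrt{\nu(B)}$ and*

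$$\int_A(f-f_B)^2\le CZ^2\mathcal E_A(f). \tag{5.2}$$

*For any square $B'\subset B$,*

$$(f_B-f_{B'})^2\le CZ^2\log\big(e/\nu(B')\big)\,\mathcal E_B(f). \tag{5.3}$$

*Proof.* Let $B=B_r$. By maximality, $A$ is covered by its rows and columns which meet $B$. Thus $\nu(A)\le2Z_r/Z$.

Let $R$ be such a row or column, $o$ its first point, and $R'=R\cap B$. Then $\nu(R)\le(Z/Z_r)\nu(R')$. By (2.4) and (2.2), applied to these two segments,

$$\int_R(f-f(o))^2\le CZ^2\mathcal E_R(f),\qquad\int_{R'}(f-f(o))^2\le CZ_r^2\mathcal E_{R'}(f).$$

Also,

$$\nu(R')(f(o)-f_B)^2\le2\int_{R'}(f-f(o))^2+2\int_{R'}(f-f_B)^2 .$$

Combining these,

$$\int_R(f-f_B)^2\le CZ^2\mathcal E_R(f)+\frac{4Z}{Z_r}\int_{R'}(f-f_B)^2 .$$

Sum over the rows and columns and use (5.1). This gives (5.2).

For (5.3), it suffices to treat $B=\mathfrak X$. Indeed, conditioning $\nu$ on $B_r$ replaces $Z^2\mathcal E_\nu$ by $Z_r^2\mathcal E_B/\nu(B)=Z^2\mathcal E_B$, and it increases the measure of $B'$. Put $\psi=1_{B'}/\nu(B')$. Cauchy–Schwarz in the eigenbasis of $L$ gives

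$$(f_{B'}-\nu(f))^2=\langle\psi-1,f\rangle^2\le\mathcal E_\nu(f)\int_0^\infty\big(\langle\psi,P_t\psi\rangle-1\big)\,dt .$$

Both $P_t\psi$ and $y\mapsto P_t(y,0)$ are decreasing. Therefore

$$\langle\psi,P_t\psi\rangle\le P_t\psi(0)=\sum_y\nu(y)\psi(y)\frac{P_t(y,0)}{\nu(0)}\le q(t)^2 .$$

We also have $\langle\psi,P_t\psi\rangle\le1/\nu(B')$. Use this last bound for $t\le\nu(B')/\lambda$ and use (2.2) for larger $t$. The integral is then at most $C\lambda^{-1}\log(e/\nu(B'))$. ∎

*Proof of the lower bound in Theorem 1.1 for $d=2$.* For $0\le s<w(0)$, let $A_s=\{w>s\}$. This is a down-set. Let $m(s)$ be the mean of $f$ on its largest square, and let $p(s)=\nu(A_s)$. Then $p$ is a probability density on an interval of length at most $\kappa$, and

$$\pi(y)=\int\nu(y)1_{A_s}(y)\,ds,\qquad \mathcal E_\pi(f)=\int\mathcal E_{A_s}(f)\,ds .$$

It follows that

$$\operatorname{var}_\pi(f)\le2\int\!\!\int_{A_s}(f-m(s))^2\,ds+2\iint_{s<s'}p(s)p(s')\,(m(s)-m(s'))^2\,ds\,ds'.$$

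By (5.2), the first term is at most $CZ^2\mathcal E_\pi(f)$. For $s<s'$, Lemma 5.1 gives

$$(m(s)-m(s'))^2\le CZ^2\log\big(e/p(s')\big)\,\mathcal E_{A_s}(f).$$

Since $p(s)\le1$, the second term is at most $CZ^2\mathcal E_\pi(f)\int p\log(e/p)$. By Jensen's inequality, this integral is at most $\log(e\kappa)$. Finally, $Z^2\le11/\lambda$. ∎

## 6. EXAMPLES

This section proves the upper bound in Theorem 1.1. Fix a large universal constant $\kappa_0$. If $d=1$ or $\kappa\le\kappa_0$, then $\Psi_d(\kappa)\ge c$ and $\pi=\nu$ will do. So let $d\ge2$ and $\kappa>\kappa_0$, and put $\delta=1/\kappa\ge Z^{-d}$.

The slow targets are versions of the "witch's hat" (see Matthews [10]). For a down-set $B$ with $\nu(B)\ge\delta$, let

$$\pi=\tfrac12\nu+\tfrac12\nu(\,\cdot\mid B).$$

This satisfies (1.1) and $w\le\kappa$. Suppose $f=1$ on $B$ and $\nu(f=0)\ge\frac12$. Then $\mathcal E_\pi(f)=\frac12\mathcal E_\nu(f)$ and $\operatorname{var}_\pi(f)\ge\frac18$. Hence

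$$\Gamma(\kappa)\le\gamma(\pi)\le4\mathcal E_\nu(f). \tag{6.1}$$

By (2.2), it remains to find such $B$ and $f$ with $\mathcal E_\nu(f)\le C\Psi_d(\kappa)/Z^2$.

### 6.1. The Case $d=2$

Since $Z\sqrt\delta\ge1$, the integer $r=\lceil2Z\sqrt\delta\rceil$ satisfies $r\le3Z\sqrt\delta\le Z$. By (2.1), $Z_r\ge r/2$, so $B=B_r$ has $\nu(B)\ge\delta$. Put $\ell=\log(Z/(2r))$, which is at least $c\log(e\kappa)$. With $N(x)=1+\max\{x_1,x_2\}$, take

$$f=\min\Big\{1,\ \frac1\ell\Big(\log\frac Z{2N}\Big)_+\Big\}.$$

Every point has $\nu$-mass at most $Z^{-2}$, so $\nu(f\ne0)\le\frac14$. There are $2j$ edges from $\{N=j\}$ to $\{N=j+1\}$, and $f$ changes by at most $1/(j\ell)$ on each. Therefore

$$\mathcal E_\nu(f)\le\sum_{r\le j<Z/2}\frac{2}{jZ^2\ell^2}\le\frac C{Z^2\log(e\kappa)} .$$

### 6.2. The Case $d\ge3$

Suppose first that $Z\le3$. Let $k=\lfloor\log\kappa/\log Z\rfloor\le d$, $B=\{x_1=\dots=x_k=0\}$, and $f=1_B$. Then $\delta\le\nu(B)\le3\delta$. Since $\log Z\ge\log(1+a)\ge a/2$,

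$$\mathcal E_\nu(f)=ak\,\nu(B)\le3\delta\min\{d,2\log\kappa\}\le C\Psi_d(\kappa)/Z^2 .$$

Now suppose $Z>3$, and let $k=\min\{d,\lceil\log\kappa\rceil\}$. Then $Z^{-k}\le\delta$ and $\kappa^{2/k}\le e^2\kappa^{2/d}$. It is therefore enough to achieve

$$\mathcal E_\nu(f)\le\frac{Ck\delta}{(Z\delta^{1/k})^2}. \tag{6.2}$$

Put $S=x_1+\dots+x_k$ and $V(r)=\nu(S\le r)$. Let $R$ be the least integer with $V(R)\ge\delta$. From $\delta\le Z^{-k}\binom{R+k}k$ we get

$$Z\delta^{1/k}\le e(R+k)/k. \tag{6.3}$$

If $R<k$, then $Z\delta^{1/k}\le2e$. Add points of $\{0,\dots,n-1\}^k$ one at a time, in order of increasing $S$. Each has marginal mass at most $Z^{-k}\le\delta$. This produces a down-set $B$, depending on $k$ coordinates, with $\delta\le\nu(B)\le2\delta$. For $f=1_B$ we have $\mathcal E_\nu(f)\le2k\delta$, which gives (6.2).

If $R\ge k$, let $p_r=\nu(S=r)$. Write $rp_r=\sum_{i\le k}\sum_{S(y)=r}y_i\,\nu(y)$ and substitute $y=x+e_i$. This gives $rp_r\le(r-1+k)p_{r-1}$. Summing over $r$ yields $rp_r\le kV(r-1)$, that is,

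$$V(r)\le(1+k/r)\,V(r-1).$$

Put $\ell=\lfloor R/k\rfloor\ge1$. Then

$$V(R+\ell)\le(1+k/R)^{\ell+1}V(R-1)\le e^2\delta,$$

and $\ell\ge Z\delta^{1/k}/(4e)$ by (6.3). Let $f$ be $1$ on $B=\{S\le R\}$, be $0$ on $\{S\ge R+\ell\}$, and be affine in $S$ in between. Then $\nu(f\neq0)\le e^2\delta\le\frac12$ and $\mathcal E_\nu(f)\le kV(R+\ell)/\ell^2$. This gives (6.2) and completes the proof of Theorem 1.1. ∎

*Remark.* Take $a=1$, $B=\{0\}$, and $f=1_B$ in (6.1). Then $\gamma(\pi)\le4dn^{-d}$, while $\lambda/\|w\|_p\ge n^{d/p-2-d}$. Letting $n\to\infty$ shows that no bound $\gamma\ge c(d,p)\lambda/\|w\|_p$ can hold for $1\le p<d/2$.

## 7. FINAL REMARKS

Theorem 1.1 also covers symmetric targets with a central peak. Take the grid $\{\pm\frac12,\dots,\pm(n-\frac12)\}^d$. Suppose $\pi$ is invariant under each coordinate reflection, and that its normalized restriction to an orthant satisfies our assumptions. Eigenfunctions may be chosen even or odd in each coordinate. Those even in every coordinate are eigenfunctions of the chain studied above.

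Suppose instead that $f$ is odd in coordinate $i$. Consider a half-line $R$ in direction $i$, with innermost point $o$. By (1.1), (2.3) and (2.4),

$$\sum_R\pi f^2\le2Z\pi(o)f(o)^2+\frac8\lambda\sum_{y\in R\setminus\{o\}}\pi(y)(\partial_if(y))^2 .$$

The central edge of the line contributes $4\pi(o)f(o)^2$ to the Dirichlet form, and $Z\le11/\lambda$. So these eigenvalues of $2d(I-M)$ are at least $c\lambda$. As $\Psi_d\le C$, the worst gap again has order $\lambda\Psi_d(\kappa)$.

The symmetry assumption cannot simply be dropped. Let $\pi$ be uniform on two opposite orthants of $\{-(n-1),\dots,n-1\}^d$ which share only the origin. This target is nonincreasing away from the origin and is at most $2^d$ times the uniform law. The indicator of one orthant shows that its gap is at most of order $n^{-d}$ for fixed $d$.

Our results concern the spectral gap. They give running time bounds in the usual way. For example, the continuous time chain $H_t=e^{-t(I-M)}$ started at the peak satisfies

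$$2\|H_t(0,\cdot)-\pi\|_{TV}\le\pi(0)^{-1/2}e^{-t\gamma(\pi)/(2d)} .$$

We do not determine the worst total variation mixing time as a function of $d$, $n$, $a$ and $\kappa$.
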